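# Certifying Quantum Channels of Any Kraus Rank with Incoherent Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certification algorithm receives the description of a quantum channel and must tell whether a black box implements it or is $\varepsilon$-far from it in diamond distance. For incoherent strategies, sharp bounds were known at the two ends of the range of Kraus ranks, for unitary channels and for the completely depolarizing channel. We treat the ranks in between. Let the specification have input dimension $d$, output dimension $m$ and Kraus rank $r$, and let the black box be arbitrary. We give a non-adaptive ancilla-free algorithm with
$$O\Big(\big(d+r\min\{r,d\}\sqrt{\min\{r,m\}}\big)/\varepsilon^2\Big)$$
uses. In the worst case this is optimal up to a constant factor, even among adaptive ancilla-free strategies, once $r$ is at least twice the smallest possible rank and $\varepsilon$ is below an explicit inverse-polynomial threshold. Under the same rank condition and for $r\le d$, the ancilla-assisted complexity is $\tilde\Theta((d+r^2)/\varepsilon^2)$. An ancilla therefore saves a polynomial factor at intermediate ranks.

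## 1 Introduction

We study the following task. A channel $\mathcal N_0$ from dimension $d$ to dimension $m$ is known, and an unknown channel $\mathcal N$ is promised to be equal to $\mathcal N_0$ or $\varepsilon$-far from it. An incoherent strategy measures after each use of $\mathcal N$ and keeps only classical data. It should identify the correct case with as few uses as possible.

Fawzi, Flammarion, Garivier and Oufkir [FFGO23] analysed two specifications. A unitary channel, of Kraus rank $1$, costs $\Theta(d/\varepsilon^2)$ uses in trace distance. The completely depolarizing channel, of Kraus rank $dm$, costs $\tilde\Theta(d^2m^{3/2}/\varepsilon^2)$ non-adaptive uses. Many specifications lie in between, for example a circuit that measures or resets a few of its qubits. For these, the general bound in the literature is that of the depolarizing channel [RAS+24], however small the rank.

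**Contribution.** Let $r$ be the Kraus rank of $\mathcal N_0$, and write throughout
$$s=\min\{r,d\},\qquad q=\min\{r,m\}.$$
We certify every $\mathcal N_0$ in diamond distance with $O((d+rs\sqrt q)/\varepsilon^2)$ non-adaptive ancilla-free uses (Thm. 3.4). The bound has no logarithmic factor and contains the upper bounds of [FFGO23] as the cases $r=1$ and $r=dm$. It rests on an inequality that controls the diamond distance by two measurable quantities: a weighted $2$-norm, and the probability of an outcome that $\mathcal N_0$ never produces (Thm. 3.2).

We prove a matching lower bound for adaptive ancilla-free strategies when $r\ge2\lceil d/m\rceil$ and $\varepsilon^2\le c\,s/((s+q)\sqrt q)$ (Thm. 3.5). For $m=d$ and $\varepsilon\le c\,q^{-1/4}$, the worst-case ancilla-free complexity is thus determined at every rank:
$$\Theta(\varepsilon^{-2})\times\begin{cases}d&1\le r\le d^{2/5},\\ r^{5/2}&d^{2/5}\le r\le d,\\ r\,d^{3/2}&d\le r\le d^2.\end{cases}$$

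With an ancilla, $O((d+r^2\log^3(2r))/\varepsilon^2)$ uses suffice, and this is nearly optimal for $r\le d$ (Thm. 4.2). In [FFGO23], ancilla-free algorithms were as good as non-adaptive ancilla-assisted ones up to logarithms. This fails at intermediate ranks: for $r=d=m$ and small $\varepsilon$, the two complexities are $\Theta(d^{5/2}/\varepsilon^2)$ and $\tilde\Theta(d^2/\varepsilon^2)$.

| Specification | Strategies | Lower bound | Upper bound |
|---|---|---|---|
| unitary | incoherent | $\Omega(d)$ [FFGO23] | $O(d)$ [CWZ26] |
| arbitrary | non-adaptive | $\tilde\Omega(d^2m^{3/2})$ [FFGO23] | $\tilde O(d^2m^{3/2})$ [RAS+24] |
| rank $\le r$ | ancilla-free | $\Omega(d+rs\sqrt q)$, Thm. 3.5 | $O(d+rs\sqrt q)$, Thm. 3.4 |
| rank $\le r$ | ancilla-assisted | $\Omega(d+rs)$, Thm. 4.2 | $O(d+r^2\log^3(2r))$, Thm. 4.2 |

*Table 1: Worst-case number of uses in diamond distance, in units of $1/\varepsilon^2$. Our algorithms are non-adaptive. Our lower bounds allow adaptivity and assume $r\ge2\lceil d/m\rceil$. The ancilla-free one also assumes the above condition on $\varepsilon$.*

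**Related work.** Chen, Wang and Zhang [CWZ26] obtained the rate $d/\varepsilon^2$ for unitary specifications in diamond distance. Rosenthal et al. [RAS+24] extended the depolarizing upper bound to all channels and asked how the complexity depends on the specification. For the depolarizing channel, [GJD26] proves lower bounds against coherent strategies, and an entry of [Sen26] reports adaptive incoherent lower bounds obtained with input-dependent weights. We use neither result, although our lower bound also weights the inputs and, like [GJD26], truncates the experiment. State certification is treated in [CLO22, CHLL22].

The closest rank-dependent work we know is the tomography algorithm of Chen and Oufkir [CO26]. It takes $\tilde\Theta(dmr^2/\varepsilon^2)$ ancilla-assisted uses and assumes that the *unknown* channel has rank $r$. That paper also splits the error along the Choi support and uses an input state adapted to the channel. We obtain such a state from the Kiefer–Wolfowitz argument [KW60].

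Our reduction to state testing by a random input follows [FFGO23]. Lem. A.1 is an approximate form of an observation of Flanders [Fla62], proved by a scaling argument in the spirit of [Gur04]. Lem. D.4 is a weighted Gaussian version of the average-information method of [ACL+22], which was carried over to quantum states in [ADLY26].

## 2 Preliminaries

We assume $d,m\ge2$ and $0<\varepsilon\le2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the Euclidean norm, and $\mathbb M=\mathbb C^{m\times d}$. The Kraus operators of $\mathcal N_0$ span a subspace $\mathcal K\subseteq\mathbb M$ of dimension $r$. We have $\lceil d/m\rceil\le r\le dm$, and hence $sq\ge r$. The Kraus operators of $\mathcal N$ are $L=(L_j)$, and $\Delta=\mathcal N-\mathcal N_0$.

For finite families $A=(A_j)$ and $B=(B_j)$ in $\mathbb M$, and a state $\rho$ on $\mathbb C^d$, put
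$$[A,B](X)=\sum_jA_jXB_j^\dagger,\qquad\|A\|_{\rm col}^2=\Big\|\sum_jA_j^\dagger A_j\Big\|_\infty,\qquad\|E\|_\rho^2=\operatorname{Tr}(E\rho E^\dagger).$$
With $|E\rangle\!\rangle=\sum_iE|i\rangle\otimes|i\rangle$, the output of $\Phi=[A,B]$ on the purification $|\sqrt\rho\rangle\!\rangle$ of $\rho$ is
$$J_\rho(\Phi)=\sum_j|A_j\sqrt\rho\rangle\!\rangle\langle\!\langle B_j\sqrt\rho|.$$
We use two standard facts [Wat18]. If $\Phi$ preserves Hermiticity, then $\|\Phi\|_\diamond=\max_\rho\|J_\rho(\Phi)\|_1$. Moreover,
$$\|[A,B]\|_\diamond\le\|A\|_{\rm col}\|B\|_{\rm col},\quad\text{with equality if }A=B.\tag{1}$$
The diamond distance is $\|\Delta\|_\diamond$. The trace distance $\max_\rho\|\Delta(\rho)\|_1$ is at most as large. Our upper bounds are proved for the first distance and our lower bounds for the second, so all results hold for both.

A test must accept $\mathcal N_0$, and reject every $\mathcal N$ at distance at least $\varepsilon$, each with probability at least $2/3$. We use the two models of [FFGO23].

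- **Ancilla-free strategies.** Each step sends a state on $\mathbb C^d$ through $\mathcal N$ and applies a finite POVM on $\mathbb C^m$.
- **Ancilla-assisted strategies.** The input may be entangled with a fresh ancilla, which is measured jointly with the output.

A strategy is *adaptive* if its inputs and POVMs may depend on earlier outcomes.

## 3 Testing identity to a channel of Kraus rank $r$ without an ancilla

Call $(\phi,P)$ a *dark pair* if $\phi\in\mathbb C^d$ is a unit vector, $P$ is an orthogonal projector on $\mathbb C^m$, and $PK\phi=0$ for all $K\in\mathcal K$. On input $\phi$, the channel $\mathcal N_0$ never yields the outcome $P$. For a distribution $\mu$ on dark pairs, let
$$\ell_\mu(E)=\mathbb E_\mu\|PE\phi\|^2,\qquad\Lambda_\mu(\mathcal N)=\sum_j\ell_\mu(L_j).$$
Thus $\Lambda_\mu(\mathcal N)$ is the probability that $\mathcal N$ yields the forbidden outcome on a pair drawn from $\mu$.

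Dark pairs can miss matrices outside $\mathcal K$. If all outputs of $\mathcal N_0$ have full rank, they miss everything. Our first lemma shows that whatever they miss is visible on a single mixed input, with a loss of $s$ rather than $d$. Set
$$\beta=d+rs\sqrt q.$$

**Lemma 3.1.** *There are a state $\rho_1$ and a finitely supported distribution $\mu$ on dark pairs, depending only on $\mathcal K$, such that*
$$\|E\|_\infty^2\le C\big(s\|E\|_{\rho_1}^2+\beta\,\ell_\mu(E)\big)\qquad\text{for all }E\in\mathbb M.$$

The proof is in App. A.1. In App. A.2 we turn this statement about matrices into one about channels.

**Theorem 3.2.** *Let $\mu$ be as in Lem. 3.1. There are a state $\rho$, depending only on $\mathcal K$, and an absolute constant $C_0$ such that every channel $\mathcal N$ satisfies*
$$\|\Delta\|_\diamond^2\le C_0\big(rs\,\|J_\rho(\Delta)\|_2^2+\beta\,\Lambda_\mu(\mathcal N)\big).$$

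The first term involves an entangled input, but a random pure input detects it (App. A.3).

**Lemma 3.3.** *Let $g=\sqrt\rho\,g_0$ with $g_0$ a standard complex Gaussian vector, and let $\phi=g/\|g\|$. With probability at least $1/648$,*
$$\|\Delta(\phi\phi^\dagger)\|_2\ge\|J_\rho(\Delta)\|_2/1000.$$

> **Algorithm 1: ancilla-free test.**
> 1. Repeat $\lceil4C_0\beta/\varepsilon^2\rceil$ times: draw $(\phi,P)\sim\mu$, send $\phi$, and measure $\{P,I-P\}$.
> 2. Repeat $M=1300$ times: draw $\phi$ as in Lem. 3.3, and use Lem. D.2 to test whether $\mathcal N(\phi\phi^\dagger)$ equals $\mathcal N_0(\phi\phi^\dagger)$ or is $\eta$-far from it in $2$-norm. Take $\eta=\varepsilon/(1000\sqrt{2C_0rs})$ and error probability $1/(6M)$.
> 3. Reject if an outcome $P$ occurred or a state test rejected. Otherwise accept.

**Theorem 3.4.** *For every channel $\mathcal N_0$ of Kraus rank $r$ and every $\varepsilon$, Alg. 1 is a non-adaptive ancilla-free test in diamond distance with $O\big((d+rs\sqrt q)/\varepsilon^2\big)$ uses.*

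*Proof.* The state $\mathcal N_0(\phi\phi^\dagger)$ has rank at most $q$, so step 2 costs $O(\sqrt q/\eta^2)=O(rs\sqrt q/\varepsilon^2)$. If $\mathcal N=\mathcal N_0$, the algorithm rejects with probability at most $1/6$.

If $\|\Delta\|_\diamond\ge\varepsilon$, Thm. 3.2 leaves two cases. When $\Lambda_\mu(\mathcal N)\ge\varepsilon^2/(2C_0\beta)$, step 1 sees no outcome $P$ with probability at most $e^{-2}$. Otherwise $\|J_\rho(\Delta)\|_2\ge1000\eta$. By Lem. 3.3, step 2 then fails to reject with probability at most $(1-1/648)^M+1/6<1/3$. ∎

**Theorem 3.5.** *Let $2\lceil d/m\rceil\le r\le dm$ and $\varepsilon\le c$. There is a channel $\mathcal N_0$ of Kraus rank at most $r$ for which every adaptive ancilla-free test in trace distance needs*
$$\Omega\left(\frac d{\varepsilon^2}+\frac{rs}{\varepsilon^2}\min\Big\{\sqrt q,\ \frac s{(s+q)\varepsilon^2}\Big\}\right)$$
*uses. In particular, Thm. 3.4 is optimal up to a constant factor when $\varepsilon^2\le s/((s+q)\sqrt q)$.*

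**Sketch of the proof.** The specification contains a block whose outputs are all close to maximally mixed, so that dark pairs are useless on it. We add to each Kraus operator of the block a rank-one term built from two hidden input vectors and a Gaussian matrix. Adaptivity is handled by bounding the posterior mean of this matrix. Trace preservation forces a correction of order $\varepsilon^2$, which produces the second term of the minimum. The full proof is in App. C.2.

## 4 Testing identity to a channel of Kraus rank $r$ with an ancilla

An ancilla lets us check directly that the $L_j$ are close to $\mathcal K$. Only $r^2$ real parameters then remain to be tested.

A *probe* $f=(\sigma,O)$ consists of a state $\sigma$ on $\mathbb C^d$ and a Hermitian $O$ on $\mathbb C^m\otimes\mathbb C^d$ with $\|O\|_\infty\le1$. Put $f(\Phi)=\operatorname{Tr}(OJ_\sigma(\Phi))$. One use of $\mathcal N$ gives a $\pm1$ variable of mean $f(\mathcal N)$.

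Let $\mathcal X$ be the real space of Hermiticity-preserving maps $[A,B]$ with all $A_j,B_j\in\mathcal K$. It has dimension $r^2$. Lem. D.1, applied to the forms $\Psi\mapsto f(\Psi)^2$, gives a finitely supported distribution $\nu$ on probes with
$$\|\Psi\|_\diamond^2\le r^2\,\mathbb E_\nu f(\Psi)^2\qquad(\Psi\in\mathcal X).\tag{2}$$
In this section let $\rho=\frac12(\mathbb E_\nu\sigma+I/d)$, and let $\Lambda$ be the weight of $J_\rho(\mathcal N)$ outside the support of $J_\rho(\mathcal N_0)$. Put $h=\lceil\log_2(4r)\rceil$. The next lemma is proved in App. B.

**Lemma 4.1.** *If $\|\Delta\|_\diamond\ge\varepsilon$ and $\Lambda\le\varepsilon^2/(300(d+r^2))$, then some $j\in\{1,\dots,h\}$ satisfies*
$$\Pr_{f\sim\nu}\big(|f(\Delta)|>2^{-j}\varepsilon\big)\ge4^j/(32r^2h).$$

We try all scales $j$, following Levin's work-investment strategy (see [Gol17]).

> **Algorithm 2: ancilla-assisted test.**
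> 1. Prepare $\lceil600(d+r^2)/\varepsilon^2\rceil$ copies of $J_\rho(\mathcal N)$, one at a time. Reject if a copy is found outside the support of $J_\rho(\mathcal N_0)$.
> 2. For $j=1,\dots,h$, draw $M_j=\lceil64r^2h4^{-j}\rceil$ probes from $\nu$. Estimate each $f(\Delta)$ with error below $2^{-j-1}\varepsilon$ and failure probability $1/(6\sum_iM_i)$. Reject if an estimate has modulus at least $2^{-j-1}\varepsilon$.
> 3. Otherwise accept.

**Theorem 4.2.** *For every channel of Kraus rank $r$, Alg. 2 is a non-adaptive test in diamond distance with $O((d+r^2\log^3(2r))/\varepsilon^2)$ uses. Conversely, if $2\lceil d/m\rceil\le r\le dm$ and $\varepsilon\le c$, some channel of Kraus rank at most $r$ requires $\Omega((d+rs)/\varepsilon^2)$ adaptive ancilla-assisted uses in trace distance.*

*Proof.* Since $4^h\le64r^2$, we have $M_j=O(r^2h4^{-j})$. By Hoeffding's inequality, an estimate at scale $j$ costs $O(4^jh/\varepsilon^2)$. Summing over $j$ gives the stated total. The channel $\mathcal N_0$ is rejected with probability at most $1/6$.

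Let $\|\Delta\|_\diamond\ge\varepsilon$. If $\Lambda$ exceeds the bound in Lem. 4.1, step 1 rejects with probability at least $1-e^{-2}$. Otherwise step 2 rejects with probability at least $1-e^{-2}-1/6>2/3$. The lower bound is proved in App. C.1. ∎

## 5 Conclusion and open problems

The worst-case cost of ancilla-free certification at high precision is $\Theta((d+rs\sqrt q)/\varepsilon^2)$, and adaptivity does not reduce it. An ancilla lowers the worst-case cost by a factor at most $O(\sqrt q)$. For $r\le d$, it removes the factor $\sqrt q$ up to logarithms.

Our bounds do not match in three regimes:

- ancilla-free tests with $\varepsilon$ above the threshold of Thm. 3.5;
- ancilla-assisted tests with $r\gg d$;
- ranks below $2\lceil d/m\rceil$, where we only prove $\Omega(d/\varepsilon^2)$.

We count channel uses and make no claim about the time needed to find $\rho,\mu,\nu$. An instance-optimal characterization also remains open.

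## A Deferred proofs for Algorithm 1

### A.1 Proof of Lem. 3.1

By a *Gaussian matrix* we mean a complex-linear function of a standard complex Gaussian vector. Its entries may be correlated.

**Lemma A.1.** *Let $G_1,\dots,G_k$ be independent copies of a Gaussian matrix $G$, and let $t>0$. Suppose that the expected squared $2$-norm distance from the concatenation $(G_1\ \cdots\ G_k)$ to the matrices of rank at most $rk$ is at most $kt$. Then there are orthogonal projectors $P,R$ with*
$$\operatorname{rank}P\le4rk,\qquad\operatorname{rank}R\le4r,\qquad\mathbb E\|(I-P)G(I-R)\|_2^2\le4t.$$

*Proof.* Put $\theta=t/r$ and minimize
$$\mathbb E\operatorname{Tr}(AGBG^\dagger)-\tfrac\theta k\log\det A-\theta\log\det B$$
over $0\prec A\preceq I$ and $0\prec B\preceq I$. All three terms are nonnegative, and the sum diverges as $A$ or $B$ becomes singular. So a minimizer exists.

For fixed $B$, the function is strictly convex in $A$. With $H=\mathbb E\,GBG^\dagger$, its minimizer is $A=\min\{1,\theta/(kH)\}$ in the sense of functional calculus. Indeed, the gradient there is $-(\theta/k-H)_+$, which is negative semidefinite and supported where $A=1$. The same reasoning applies to $B$.

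Let $P,R$ be the spectral projectors of $A,B$ on the eigenvalues below $1$, and let $F=A^{1/2}GB^{1/2}$. We have shown that
$$\tfrac\theta kP\preceq\mathbb E\,FF^\dagger\preceq\tfrac\theta kI,\qquad\theta R\preceq\mathbb E\,F^\dagger F\preceq\theta I.\tag{3}$$
Write $y=\mathbb E\|F\|_2^2$, and let $\hat F$ be the concatenation of the matrices $A^{1/2}G_lB^{1/2}$. Both $\mathbb E\hat F\hat F^\dagger$ and $\mathbb E\hat F^\dagger\hat F$ have trace $ky$ and operator norm at most $\theta$. Wick's formula gives
$$\mathbb E\|\hat F\|_4^4=\|\mathbb E\hat F\hat F^\dagger\|_2^2+\|\mathbb E\hat F^\dagger\hat F\|_2^2\le2\theta ky.$$
By Cauchy–Schwarz, the $rk$ largest squared singular values of $\hat F$ have expected sum at most $\sqrt{rk\cdot2\theta ky}=k\sqrt{2ty}$. The others have expected sum at most $kt$, because $A$ and $B$ are contractions. Hence $y\le t+\sqrt{2ty}\le2t+y/2$, that is, $y\le4t$.

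Taking traces in (3) bounds the two ranks. Finally, $(I-P)G(I-R)=(I-P)F(I-R)$. ∎

*Proof of Lem. 3.1.* If $r\ge d$, take $\rho_1=I/d$ and any $\mu$, for instance one with $P=0$. From now on $r<d$, so $q\le s=r$.

**Reduction to families.** For a finite family $E=(E_1,\dots,E_N)$ in $\mathbb M$, define
$$T(E)=\Big(\sum_i\|E_i\|_\infty^2\Big)^{1/2},\qquad\lambda(E)=\max_{(\phi,P)\text{ dark}}\sum_i\|PE_i\phi\|^2.$$
Note that $T$ is a norm and that the set of dark pairs is compact. It suffices to prove
$$T(E)^2\le C\big(r\|E\|_{\rm col}^2+(d+rq^{3/2})\lambda(E)\big).\tag{4}$$

To see this, consider two finite-dimensional compact convex sets. The first consists of the Hermitian forms $C(r\|\cdot\|_{\rho_1}^2+(d+rq^{3/2})\ell_\mu)$, as $\rho_1$ and $\mu$ vary. The second is the convex hull of the pairs $(|X\rangle\!\rangle\langle\!\langle X|,\|X\|_\infty^2)$ with $\|X\|_2=1$. The value of the form at $X$ minus $\|X\|_\infty^2$ extends to a bi-affine payoff on their product.

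By (4), each point of the second set has a reply with nonnegative payoff. The minimax theorem gives one form that works for all $X$. Carathéodory's theorem makes $\mu$ finitely supported, and $d+rq^{3/2}\le\beta$.

**Compressions.** Fix $E$ and any $\lambda>\lambda(E)$. A *compression* of $E$ is a family $E'_i=\sum_jR_{ij}PE_jQ$, where $R,P,Q$ are orthogonal projectors on the index, output and input spaces. It satisfies $\|E'\|_{\rm col}\le\|E\|_{\rm col}$. We use two bounds:

- (a) $T(E')^2\le\sum_i\|E_i'\|_2^2$.
- (b) If $R$ or $Q$ has rank at most $4r$, then $T(E')^2\le4r\|E\|_{\rm col}^2$.

For $Q$, (b) follows from (a), since $\sum_iE_i'^\dagger E_i'$ has rank at most $4r$. For $R$, the $E_i'$ span a space of dimension at most $4r$, and we sum Lem. D.1(i) over $i$.

**Reducing the output space.** Let $g$ be standard complex Gaussian in $\mathbb C^d$, and let $G=(E_1g\ \cdots\ E_Ng)$. If $P_g$ projects onto $(\mathcal Kg)^\perp$, then $(g/\|g\|,P_g)$ is dark. Thus $\|P_gG\|_2^2\le\lambda\|g\|^2$, while $(I-P_g)G$ has rank at most $r$.

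Lem. A.1 with $k=1$ and $t=d\lambda$ gives an output projector $P_0$ and an index projector, both of rank at most $4r$. Splitting $(I-P_0)E$ along the index projector and using (a) and (b), we get
$$T(E)\le T(P_0E)+2\sqrt r\,\|E\|_{\rm col}+2\sqrt{d\lambda}.\tag{5}$$
Put $m'=\operatorname{rank}P_0\le4q$. We may assume $m'\ge1$.

**Reducing the input space.** Let $Q$ be an input projector of rank $d'$, and let $1\le k\le m'$. We claim that some projector $Q'\preceq Q$ of rank at most $4rk$ satisfies
$$T(P_0EQ)\le T(P_0EQ')+2\sqrt r\,\|E\|_{\rm col}+C\sqrt{\lambda d'm'/k}.\tag{6}$$

Draw independent standard complex Gaussian vectors $u_1,\dots,u_k$ in the range of $P_0$. Let $W$ be the matrix with these columns and $U$ their span. Put $G_l=(QE_1^\dagger u_l\ \cdots\ QE_N^\dagger u_l)$, regarded as a map into $\operatorname{ran}Q$.

The subspace $Z=\operatorname{ran}Q\cap\{K^\dagger u:K\in\mathcal K,u\in U\}^\perp$ has codimension at most $rk$ in $\operatorname{ran}Q$. Every unit $\phi\in Z$ forms a dark pair with the projector onto $U$, so
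$$\sum_{i,l}|u_l^\dagger E_i\phi|^2\le\lambda\|W\|_\infty^2.$$
Sum this over an orthonormal basis of $Z$. It follows that $(G_1\ \cdots\ G_k)$ is within squared distance $d'\lambda\|W\|_\infty^2$ of a matrix of rank at most $rk$.

By Lem. D.3, $\mathbb E\|W\|_\infty^2\le Cm'$. Lem. A.1 with $t=C\lambda d'm'/k$ now gives $Q'$ and an index projector of rank at most $4r$. Splitting $P_0E(Q-Q')$ along the latter and using (a) and (b) proves (6).

**Conclusion.** Starting from $Q=I$, apply (6) three times, with $k=m'$, then $k=\lceil\sqrt{m'}\rceil$, then $k=1$. The successive values of $d'm'/k$ are at most
$$d,\qquad4r\,m'^{3/2},\qquad8r\,m'^{3/2}.$$
The last input projector has rank at most $4r$, so (b) bounds the remaining term. Combining with (5) and letting $\lambda\downarrow\lambda(E)$ gives (4). ∎

### A.2 Proof of Thm. 3.2

Let $\rho=\frac13(\rho_1+\rho_{\mathcal K}+I/d)$, with $\rho_{\mathcal K}$ from Lem. D.1. Then $\|\cdot\|_\rho$ is a Hilbert norm on $\mathbb M$. Let $\Pi$ be the corresponding orthogonal projection onto $\mathcal K$, and let $K=(K_a)$ be an orthonormal basis of $\mathcal K$. Lem. D.1(ii) gives $\|K\|_{\rm col}^2\le3r$.

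By Lem. 3.1, $\|E\|_\infty^2\le q_1(E)+q_2(E)$, where $q_1=Cs\|\cdot\|_\rho^2$ and $q_2=C\beta\ell_\mu$. Diagonalize $q_2$ relative to $q_1$. Let $\mathcal T$ be the projection onto the eigenvalues at most $1$, and let $\mathcal S=\mathrm{id}-\mathcal T$. This splitting is orthogonal for both forms, so
$$\|\mathcal TE\|_\infty^2\le2q_1(E),\qquad\|\mathcal SE\|_\infty^2\le2q_2(E).$$
Since $q_2$ vanishes on $\mathcal K$, the map $\mathcal T$ fixes $\mathcal K$ pointwise, and $\|\Pi E\|_\infty^2\le q_1(E)$.

Define $F_a$ by $|F_a\sqrt\rho\rangle\!\rangle=J_\rho(\Delta)|K_a\sqrt\rho\rangle\!\rangle$. Then $\sum_a\|F_a\|_\rho^2\le\|J_\rho(\Delta)\|_2^2$. Expanding the right-hand Kraus operators in the basis $K$ gives
$$[\mathcal TL,\Pi L]-\mathcal N_0=[\mathcal TF,K],\qquad[\Pi L,\Pi L]-\mathcal N_0=[\Pi F,K].$$
By (1), both maps have diamond norm at most $x:=C\sqrt{rs}\,\|J_\rho(\Delta)\|_2$. We may assume $x\le1$, since otherwise $\|\Delta\|_\diamond\le2\le2x$.

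Now $\|\Pi L\|_{\rm col}^2=\|[\Pi L,\Pi L]\|_\diamond\le2$ and $\|\mathcal SL\|_{\rm col}^2\le2\sum_jq_2(L_j)$. Therefore
$$\|[L,\Pi L]-\mathcal N_0\|_\diamond\le x+y,\qquad y:=C\sqrt{\beta\Lambda_\mu(\mathcal N)}.$$
Taking adjoints gives the same bound for $[\Pi L,L]-\mathcal N_0$.

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2=[L-\Pi L,L-\Pi L]$ and
$$\Delta_1=([L,\Pi L]-\mathcal N_0)+([\Pi L,L]-\mathcal N_0)-([\Pi L,\Pi L]-\mathcal N_0).$$
Then $\|\Delta_1\|_\diamond\le3x+2y$. The map $\Delta_2$ is completely positive and $\Delta$ has traceless outputs. Hence, maximizing over states $\sigma$,
$$\|\Delta_2\|_\diamond=\max_\sigma\operatorname{Tr}\Delta_2(\sigma)=\max_\sigma\big(-\operatorname{Tr}\Delta_1(\sigma)\big)\le\|\Delta_1\|_\diamond.$$
So $\|\Delta\|_\diamond\le6x+4y$, and squaring finishes the proof. ∎

### A.3 Proof of Lem. 3.3

Let $X=\|\Delta(gg^\dagger)\|_2^2$. Wick's formula in an eigenbasis of $\rho$ gives $\mathbb EX=\|\Delta(\rho)\|_2^2+\|J_\rho(\Delta)\|_2^2$.

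The variable $X$ is a sum of squares of real polynomials $p_i$ of degree two in independent Gaussians. Hypercontractivity [AS17, Prop. 5.48] gives $\|p_i\|_{L^4}\le3\|p_i\|_{L^2}$. By the triangle inequality, $\|X\|_{L^2}\le9\,\mathbb EX$. The Paley–Zygmund inequality then yields $\Pr(X\ge\mathbb EX/2)\ge1/324$.

By Markov's inequality, $\Pr(\|g\|^2>648)\le1/648$. So, with probability at least $1/648$,
$$\|\Delta(\phi\phi^\dagger)\|_2=\sqrt X/\|g\|^2\ge\|J_\rho(\Delta)\|_2/(648\sqrt2).\qquad∎$$

## B Deferred proof for Algorithm 2

*Proof of Lem. 4.1.* Let $\Pi$ be the $\|\cdot\|_\rho$-orthogonal projection onto $\mathcal K$, and put $E=L-\Pi L$. Then $\Lambda=\sum_j\|E_j\|_\rho^2$. The map $\Psi=[\Pi L,\Pi L]-\mathcal N_0$ lies in $\mathcal X$, and
$$\Delta-\Psi=[L,E]+[E,L]-[E,E].$$
For a state $\sigma$, let $x_\sigma^2=\sum_j\|E_j\|_\sigma^2$. The choice of $\rho$ gives $x_\sigma^2\le2d\Lambda\le1$ and $\mathbb E_\nu x_\sigma^2\le2\Lambda$. By Cauchy–Schwarz, $\|J_\sigma(\Delta-\Psi)\|_1\le2x_\sigma+x_\sigma^2\le3x_\sigma$. Writing $D=\|\Delta\|_\diamond\ge\varepsilon$, we obtain
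$$\|\Delta-\Psi\|_\diamond\le D/4,\qquad\big(\mathbb E_\nu f(\Delta-\Psi)^2\big)^{1/2}\le D/(4r).$$
With (2), this gives $\mathbb E_\nu f(\Delta)^2\ge D^2/(4r^2)$.

The variable $Y=|f(\Delta)|/D$ lies in $[0,1]$. Its values below $2^{-h}$ contribute at most $1/(16r^2)$ to $\mathbb EY^2$. Hence
$$\sum_{j=1}^h4^{1-j}\Pr(Y>2^{-j})\ge\frac3{16r^2},$$
and the largest term gives the claim. ∎

## C Lower bounds

We may assume that inputs are pure and that POVM elements have rank one, since this only gives the tester more information. By Pinsker's inequality, a correct test has Kullback–Leibler divergence at least $2/9$ between its transcript under $\mathcal N_0$ and its transcript under any alternative.

**Embedding.** Suppose $r\ge2\lceil d/m\rceil$. Let $\mathcal B$ be a channel with input dimension $d_1\le d$, output dimension at most $m$, and Kraus rank at most $r/2$. Define $\mathcal N_0$ by first measuring whether the input lies in $\mathbb C^{d_1}$. If it does, apply $\mathcal B$. If not, apply a fixed channel of rank at most $\lceil d/m\rceil$.

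Then $\mathcal N_0$ has rank at most $r$. Replacing $\mathcal B$ by an $\varepsilon$-far channel $\mathcal B'$ gives a channel $\varepsilon$-far from $\mathcal N_0$. In either model, one use of it can be simulated with one use of $\mathcal B'$. So lower bounds for $\mathcal B$ pass to $\mathcal N_0$.

### C.1 Ancilla-assisted strategies

Both constructions here adapt ideas of [FFGO23].

**The term $d/\varepsilon^2$.** This part holds for every feasible $r$. Cut the input basis into consecutive groups of size $m$, the last possibly smaller. Let $\mathcal N_0$ measure the group and embed it isometrically in $\mathbb C^m$. Its rank is $\lceil d/m\rceil$. At least $d-1$ basis vectors $e_j$ share a group with another one, $e_{j'}$.

For each such $j$, let $U_j$ multiply $e_j$ by $e^{i\pi\varepsilon}$ and fix the other basis vectors. Put
$$\mathcal N_j(X)=\tfrac12\mathcal N_0(X)+\tfrac12\mathcal N_0(U_jXU_j^\dagger).$$
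The input $(e_j+e_{j'})/\sqrt2$ shows that the trace distance to $\mathcal N_0$ is at least $\sin(\pi\varepsilon/2)\ge\varepsilon$.

Consider one step with pure input $\psi$ and input marginal $\sigma$. Let $p,p'$ be the outcome laws under $\mathcal N_0$ and $\mathcal N_0(U_j\cdot U_j^\dagger)$. Using $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2\le\|((U_j-I)\otimes I)\psi\|^2\le\pi^2\varepsilon^2\sigma_{jj}.$$
The chain rule takes expectations under $\mathcal N_0$, where the strategy does not depend on $j$. Averaging over $j$ gives $n\pi^2\varepsilon^2/(d-1)\ge2/9$ for a test with $n$ uses.

This proves Thm. 3.5 and the lower bound of Thm. 4.2 for bounded $r$. Below we assume that $r$ exceeds a large constant.

**The term $rs/\varepsilon^2$.** Let $d_1=\min\{d,\lfloor r/4\rfloor\}$, and let $m_1$ be the largest even integer not exceeding $\min\{m,r/(2d_1)\}$. Take $\mathcal B(X)=\operatorname{Tr}(X)I/m_1$. The alternatives are
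$$X\mapsto\mathcal B(X)+\varepsilon\,(w^\dagger Xw)\,O/m_1,$$
where $w$ is a Haar unit vector and $O$ is an independent Haar conjugate of a traceless diagonal sign matrix. They are channels at trace distance $\varepsilon$ from $\mathcal B$.

Each outcome of a step has probability $\sum_j|\operatorname{Tr}(T^\dagger L_j)|^2$ for a matrix $T$ determined by the input and the POVM element. Its likelihood ratio is therefore $1+y$, with $y=\varepsilon(Tw)^\dagger O(Tw)/\|T\|_2^2$. We have $|y|\le\varepsilon$ and
$$\mathbb E_{w,O}\,y^2=\frac{\varepsilon^2\,\mathbb E\|Tw\|^4}{(m_1+1)\|T\|_2^4}\le\frac{2\varepsilon^2}{d_1^2m_1}.$$
Also $-\log(1+y)\le-y+y^2$, and $y$ has mean zero over the outcomes under $\mathcal B$. The chain rule gives $n=\Omega(d_1^2m_1/\varepsilon^2)$. Since $sm\ge r$, this is $\Omega(rs/\varepsilon^2)$. ∎

### C.2 Ancilla-free strategies

In the following proposition and its proof, $d,m\ge1$ denote the dimensions of $\mathcal R$.

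**Proposition C.1.** *Let $\mathcal R$ be a channel with $\|\mathcal R(\sigma)-I/m\|_\infty\le\delta/m$ for all states $\sigma$, where $0<\delta\le1/2$. Define $r_*$ by*
$$\frac1{r_*}=\frac1{dm}+\frac{\delta^2}{d+m}.$$
*For $\varepsilon\le c$, every adaptive ancilla-free test for $\mathcal B(X)=\mathcal R(X)\otimes I_2/2$ in trace distance needs*
$$n\ge c\min\Big\{\frac{d\,r_*\sqrt m}{\varepsilon^2},\ \frac{d^2}{\delta^2\varepsilon^4}\Big\}\quad\text{uses.}$$

*Proof.* **Construction.** Let $O\in\mathbb C^{m\times m}$ have real coordinates $\theta/\sqrt{2m}$, where $\theta$ is standard Gaussian in $\mathbb R^{2m^2}$. By Lem. D.3, $\|O\|_\infty\le c_1$ with probability at least $3/4$, for an absolute $c_1$. The Chernoff bound gives $\Pr(\|O\|_2^2\le m/10)\le(e^{0.9}/10)^{m^2}<1/4$. Since $\|O\|_1\ge\|O\|_2^2/\|O\|_\infty$, the event
$$\|O\|_\infty\le c_1,\qquad\|O\|_1\ge c_2m$$
has probability at least $1/2$, with $c_2=1/(10c_1)$. We condition on it.

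Put $\eta=12\varepsilon/c_2$ and $\kappa=2c_1^2\eta^2$, so that $\kappa\le1/2$ for small $c$. Draw independent Haar unit vectors $w,v\in\mathbb C^d$, and let $S=(I-\kappa ww^\dagger)^{1/2}$. Define
$$\mathcal B_w(X)=\Big(\mathcal R(SXS)+\kappa\,(w^\dagger Xw)\frac Im\Big)\otimes\frac{I_2}2,$$
$$\mathcal B_{w,v,O}(X)=\mathcal B_w(X)+\frac\eta2\Big(O\,\mathcal R(vw^\dagger XS)\otimes|1\rangle\langle0|+\mathcal R(SXwv^\dagger)\,O^\dagger\otimes|0\rangle\langle1|\Big).$$
Both maps preserve the trace, and $\mathcal B_w$ is completely positive. For $\mathcal B_{w,v,O}$, take Kraus operators $K_a$ of $\mathcal R$ and put
$$L_a=(K_aS\otimes|0\rangle+\eta\,OK_avw^\dagger\otimes|1\rangle)/\sqrt2.$$
Then $\mathcal B_{w,v,O}-[L,L]$ sends $X$ to
$$\tfrac12\mathcal R(SXS)\otimes|1\rangle\langle1|+\tfrac12(w^\dagger Xw)\Big(\frac\kappa mI\otimes I_2-\eta^2O\mathcal R(vv^\dagger)O^\dagger\otimes|1\rangle\langle1|\Big).$$
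This map is completely positive by the choice of $\kappa$. So $\mathcal B_{w,v,O}$ is a channel.

For $X=wv^\dagger S^{-1}$ we have $\|X\|_1\le\sqrt2$. The $|1\rangle\langle0|$ block of $(\mathcal B_{w,v,O}-\mathcal B)(X)$ is $\frac\eta2O\mathcal R(vv^\dagger)$, whose trace norm is at least $c_2\eta/4$. Splitting $X$ into Hermitian and anti-Hermitian parts shows that the trace distance is at least $c_2\eta/(8\sqrt2)\ge\varepsilon$.

Fix a deterministic strategy with $n$ uses. Let $\mathbb P_0$ and $\mathbb P_w$ be its transcript laws under $\mathcal B$ and $\mathcal B_w$. Let $\mathbb Q_{w,v}$ be its law under $\mathcal B_{w,v,O}$, averaged over $O$.

A step has an input $\phi$ and POVM elements $uu^\dagger$, where $u=u_0\otimes|0\rangle+u_1\otimes|1\rangle$. Thus $\sum_uu_1u_1^\dagger=I$ and $\sum_u\|u\|^2=2m$. Put $\mathcal R'(X)=\mathcal R(X)-\operatorname{Tr}(X)I/m$. Then
$$\mathcal B_w(X)=\big(\operatorname{Tr}(X)I/m+\mathcal R'(SXS)\big)\otimes I_2/2,$$
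so the outcome $u$ has probability $p_w(u)\ge\|u\|^2/(4m)$ under $\mathcal B_w$.

**The correction of order $\varepsilon^2$.** Define a Hermitian $A$ by $y^\dagger Ay=u^\dagger(\mathcal R'(yy^\dagger)\otimes I_2/2)u$. Then $\|A\|_\infty\le\delta\|u\|^2/(2m)$. We have $S\phi=\phi-\kappa'(w^\dagger\phi)w$ with $0\le\kappa'\le\kappa$. If $p_0$ is the outcome law under $\mathcal B$, it follows that
$$|p_w(u)-p_0(u)|\le2\kappa|w^\dagger\phi|\,|w^\dagger A\phi|+\kappa^2|w^\dagger\phi|^2\|A\|_\infty.$$
Now use $\mathbb E|w^\dagger a|^2|w^\dagger b|^2\le2\|a\|^2\|b\|^2/d^2$. It gives
$$\mathbb E_w\sum_u\frac{(p_w(u)-p_0(u))^2}{p_w(u)}\le\frac{C\kappa^2\delta^2}{d^2}.$$
Under $\mathbb P_0$ the transcript is independent of $w$, so the chain rule yields
$$\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le Cn\varepsilon^4\delta^2/d^2.\tag{7}$$

**The term linear in $O$.** Fix $w,v$, and put $Z=\mathcal R(v(S\phi)^\dagger)$. Under $\mathcal B_{w,v,O}$, the outcome $u$ has probability
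$$p_w(u)+\eta\operatorname{Re}\big((w^\dagger\phi)\,u_1^\dagger OZu_0\big)=:p_w(u)\big(1+\langle a(u),\theta\rangle\big).$$
Let $F=\sum_up_w(u)a(u)a(u)^{\mathsf T}$ and $\omega=2\eta^2|w^\dagger\phi|^2\|Z\|_\infty^2$. For every $\theta$, Cauchy–Schwarz and $\|u_0\|\le\|u\|$ give
$$\theta^{\mathsf T}F\theta\le2m\,\omega\sum_u\|O^\dagger u_1\|^2=\omega\|\theta\|^2.$$
The gradient in $\theta$ of the probability of $u$ has squared norm $\eta^2|w^\dagger\phi|^2\|u_1\|^2\|Zu_0\|^2/(2m)$. Hence $\operatorname{Tr}F\le\omega\sum_u\|u_1\|^2=m\omega$.

We next bound the mean of $\omega$. Let $\|\psi\|\le1$. Polarization gives $\|\mathcal R'(v\psi^\dagger)\|_\infty\le2\delta/m$ for every unit $v$. Write $v=g/\|g\|$ with $g$ standard complex Gaussian, so that $\|g\|$ is independent of $v$. Lem. D.3, applied to $\mathcal R'(g\psi^\dagger)$, also gives $\mathbb E_v\|\mathcal R'(v\psi^\dagger)\|_\infty^2\le C\delta^2/(dm)$. Taking the better of the two bounds,
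$$\mathbb E_v\|\mathcal R(v\psi^\dagger)\|_\infty^2\le\frac2{dm^2}+\frac{C\delta^2}{m\max\{d,m\}}\le\frac C{m\,r_*}.$$
Take $\psi=S\phi$ and then average over $w$. For every fixed $\phi$ we get
$$\mathbb E_{w,v}\,\omega\le C\varepsilon^2/(d\,m\,r_*).\tag{8}$$

**Truncation.** Let $\omega_t$ be the value of $\omega$ at step $t$, and put $z=10^{-3}/\sqrt m$. For fixed $w,v$, stop the strategy before any step that would take $\sum_t\omega_t$ above $z$, and pad it with trivial steps.

Apply Lem. D.4 with $k=m$, followed by Pinsker's inequality. The stopped transcripts under $\mathbb Q_{w,v}$ and $\mathbb P_w$ are within total variation $1/20$. The stopped transcript determines whether the original strategy accepts with $\sum_t\omega_t\le z$. Therefore
$$\mathbb Q_{w,v}(\text{accept})\ge\mathbb P_0(\text{accept})-\mathbb P_0\Big(\sum_t\omega_t>z\Big)-\mathrm{TV}(\mathbb P_0,\mathbb P_w)-\frac1{20}.$$

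Average over $w,v$, which are independent of the transcript under $\mathbb P_0$. By (8) and Markov's inequality, the first subtracted term has mean at most $Cn\varepsilon^2/(d\,r_*\sqrt m)$. By (7), the second has mean at most $C(n\varepsilon^4\delta^2/d^2)^{1/2}$. Both are at most $1/20$ if $n$ is below the claimed bound.

Finally, average over the tester's internal randomness. The random alternative is accepted with probability at least $2/3-3/20>1/3$, a contradiction. ∎

*Proof of Thm. 3.5.* We return to the original $d,m$. Put
$$r_1=\lfloor r/4\rfloor,\qquad d_1=\min\{d,\lfloor cr\rfloor\},\qquad m_1=\min\{\lfloor m/2\rfloor,\lfloor cr\rfloor\}.$$
For small $c$, Lem. D.5 gives a channel $\mathcal R$ from dimension $d_1$ to dimension $m_1$, of rank at most $r_1$, with $\delta^2=C(d_1+m_1)/r_1\le1/4$. The associated $\mathcal B$ has rank at most $r/2$, so it can be embedded.

We have $d_1=\Theta(s)$ and $m_1=\Theta(q)$. Since $sq\ge r$, also $r_*=\Omega(r)$. Prop. C.1 gives
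$$n=\Omega\left(\min\Big\{\frac{rs\sqrt q}{\varepsilon^2},\ \frac{rs^2}{(s+q)\varepsilon^4}\Big\}\right).$$
Choose the harder of this channel and the first channel of App. C.1. ∎

## D Technical lemmas

**Lemma D.1** (after [KW60]). *Let $\mathcal G$ be a compact set of positive semidefinite forms on a real or complex space of dimension $k$, whose convex hull contains a definite form. Then the convex hull contains a definite $G_*$ with $\operatorname{Tr}(G_*^{-1}G)\le k$, and hence $G\preceq kG_*$, for all $G\in\mathcal G$.*

*In particular, every $k$-dimensional subspace $\mathcal V\subseteq\mathbb M$ admits a state $\rho_{\mathcal V}$ such that:*

*(i) $\|E\|_\infty^2\le k\|E\|_{\rho_{\mathcal V}}^2$ for all $E\in\mathcal V$;*

*(ii) if $\rho\succeq\rho_{\mathcal V}/3$, every $\|\cdot\|_\rho$-orthonormal basis $K$ of $\mathcal V$ has $\|K\|_{\rm col}^2\le3k$.*

*Proof.* Let $G_*$ maximize $\log\det$ on the convex hull. The derivative towards $G$ is $\operatorname{Tr}(G_*^{-1}G)-k$, and it cannot be positive.

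For the second part, take the forms $G_w(E)=\|Ew\|^2$ with $\|w\|=1$. Their convex combinations are the forms $G_\rho=\|\cdot\|_\rho^2$. This gives (i). Statement (ii) follows from $\sum_a\|K_aw\|^2=\operatorname{Tr}(G_\rho^{-1}G_w)$. ∎

**Lemma D.2.** *Let $\sigma$ be a known state of rank at most $q$, and let $0<\eta\le1$. For any constant error probability, $O(\sqrt q/\eta^2)$ non-adaptive single-copy measurements of $\tau$ distinguish $\tau=\sigma$ from $\|\tau-\sigma\|_2\ge\eta$.*

*Proof.* We use the following result of [CLO22]: for any known state in dimension $k$, this task can be solved with $O(\sqrt k/\eta^2)$ non-adaptive single-copy measurements.

Let $P$ project onto the support of $\sigma$, and put $t=\operatorname{Tr}((I-P)\tau)$. Measuring $\{P,I-P\}$ on $O(1/\eta^2)$ copies detects the case $t\ge\eta^2/6$. Otherwise positivity gives $\|\tau-P\tau P\|_2^2\le2t+t^2\le\eta^2/2$. An $\eta$-far state $\tau$ then has $\|P\tau P-\sigma\|_2^2\ge\eta^2/2$. Apply the cited test to the image of $\tau$ under the channel $\tau\mapsto P\tau P\oplus t$, whose output dimension is at most $q+1$. ∎

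**Lemma D.3.** *If an $a\times b$ Gaussian matrix $G$ satisfies $\mathbb E|x^\dagger Gy|^2\le\sigma^2$ for all unit $x,y$, then $\mathbb E\|G\|_\infty^2\le C\sigma^2(a+b)$.*

*Proof.* Take $1/4$-nets of the two unit spheres, of sizes at most $9^{2a}$ and $9^{2b}$. Then $\|G\|_\infty$ is at most twice the maximum of $|x^\dagger Gy|$ over the nets. Integrate the union bound for the tails $\Pr(|x^\dagger Gy|^2>t)\le e^{-t/\sigma^2}$. ∎

**Lemma D.4.** *Let $\gamma$ be the standard Gaussian law on a real Euclidean space, and let $\theta$ have a law $\pi\le2\gamma$. Consider $n$ steps with finitely many outcomes. Given the past, step $t$ yields $x$ with probability $p_t(x)$ under $\mathbb P$, and with probability $p_t(x)(1+\langle a_t(x),\theta\rangle)$ under $\mathbb Q_\theta$. Let $F_t=\sum_xp_t(x)a_t(x)a_t(x)^{\mathsf T}$. Suppose that $p_t$, $a_t$ and numbers $\omega_t\ge0$ depend only on the past, and that on every history*
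$$F_t\preceq\omega_tI,\qquad\operatorname{Tr}F_t\le k\omega_t,\qquad\sum_t\omega_t\le z\le1/8.$$
*Then $\mathbb Q=\mathbb E_\theta\mathbb Q_\theta$ satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\le4z+8kz^2$.*

*Proof.* Unmarked expectations refer to the joint law of $\theta$ and the transcript. Let $\pi_t$ be the posterior of $\theta$ before step $t$, let $b_t$ be its mean, and put $D_t=\mathrm{KL}(\pi_t\|\gamma)$ and $D=\mathbb ED_{n+1}$. The number $D$ is finite, and $D_t$ is a submartingale by convexity. Hence
$$\mathbb E\sum_t\omega_tD_t\le\mathbb E\sum_t\omega_tD_{n+1}\le zD.\tag{9}$$

We use the variational inequality $\mathbb E_{\pi_t}f\le D_t+\log\mathbb E_\gamma e^f$ twice. The choice $f=\langle b_t,\theta\rangle$ gives $\|b_t\|^2\le2D_t$. For $\omega_t>0$, the choice $f=\theta^{\mathsf T}F_t\theta/(4\omega_t)$ has
$$\log\mathbb E_\gamma e^f=-\tfrac12\log\det\big(I-F_t/(2\omega_t)\big)\le k/2.$$
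So $\mathbb E_{\pi_t}\theta^{\mathsf T}F_t\theta\le4\omega_tD_t+2k\omega_t$, which also holds when $\omega_t=0$.

Now $D$ equals $\mathrm{KL}(\pi\|\gamma)$ plus the mutual information between $\theta$ and the transcript. The latter is at most $\mathbb E_\theta\mathrm{KL}(\mathbb Q_\theta\|\mathbb P)$. By the chain rule, $\mathrm{KL}\le\chi^2$ and (9),
$$D\le\log2+\mathbb E\sum_t\theta^{\mathsf T}F_t\theta\le1+4zD+2kz.$$
Thus $D\le2+4kz$.

Under $\mathbb Q$, the conditional law of step $t$ is $p_t(x)(1+\langle a_t(x),b_t\rangle)$. Applying the chain rule and (9) again,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathbb E\sum_tb_t^{\mathsf T}F_tb_t\le2zD\le4z+8kz^2.\qquad∎$$

**Lemma D.5** (after [HLSW04, Aub09]). *There is an absolute $C$ with the following property. If $\delta^2:=C(d_1+m_1)/r_1\le1/4$, then some channel $\mathcal R$ from dimension $d_1$ to dimension $m_1$, of Kraus rank at most $r_1$, satisfies $\|\mathcal R(\sigma)-I/m_1\|_\infty\le\delta/m_1$ for all states $\sigma$.*

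*Proof.* Let $K_1,\dots,K_{r_1}$ have independent complex Gaussian entries of variance $1/(m_1r_1)$. For unit vectors $u,\phi$, the quantity $Y(u,\phi)=m_1\sum_a|u^\dagger K_a\phi|^2$ is an average of $r_1$ independent exponential variables of mean one. Hence $\Pr(|Y-1|>\delta/12)\le2e^{-cr_1\delta^2}$.

For large $C$, a union bound over the product of two $1/4$-nets gives a realization with $|Y-1|\le\delta/12$ on that product. On the unit spheres, $Y-1$ is a Hermitian form in each argument. Passing from a net to its sphere therefore costs a factor $2$ per argument, and $|Y-1|\le\delta/3$ everywhere.

Summing over an orthonormal basis of vectors $u$ shows that $H=\sum_aK_a^\dagger K_a$ has spectrum in $[1-\delta/3,1+\delta/3]$. Let $\mathcal R$ have Kraus operators $K_aH^{-1/2}$. Then $m_1u^\dagger\mathcal R(\phi\phi^\dagger)u$ lies between $\frac{1-\delta/3}{1+\delta/3}$ and $\frac{1+\delta/3}{1-\delta/3}$, hence in $[1-\delta,1+\delta]$. ∎
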